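# The Price of Avoiding Division in Local Computation with Belief Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Local computation with division accepts factors that are quotients of valuations, provided that their combination is a genuine valuation. We ask, for Dempster-Shafer belief functions, whether such factors can be avoided and whether the proviso can be checked. If every separator of the join tree has at most two configurations, one inward pass does both. On chains of three-valued variables, avoiding quotients without new variables can require a factor on all variables, and checking the proviso is coNP-complete. Our main result is that hidden variables do not make quotients dispensable. We construct one belief function on two 18-valued variables whose Markov chains of every length $n$ are belief functions. In every representation of these chains by belief functions, with any finite-valued hidden variables, the Shenoy-Shafer architecture on a binary join tree meets a valuation with $2^{\Omega(n)}$ focal sets. The same construction shows that, for 12-valued variables, it is undecidable whether all Markov chains of a given belief function are belief functions.

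## 1 Introduction

Local computation finds marginals of a valuation that is given as a combination of small factors. Schneuwly, Pouly & Kohlas (2004), cited below as SPK, carry the standard architectures over to covering join trees. For the Lauritzen-Spiegelhalter and HUGIN architectures they embed a separative valuation algebra $\Phi$ into its algebra of quotients $\Phi^*$. Their Theorems 5–8 allow factors from $\Phi^*$, under the hypothesis that the combination $\phi$ belongs to $\Phi$. An important factorization of this kind is their formula (6.21), which on a chain reads

$$\phi=\bigotimes_{i=1}^{n-1}\phi^{\downarrow\{X_i,X_{i+1}\}}\otimes\bigotimes_{i=2}^{n-1}\big(\phi^{\downarrow\{X_i\}}\big)^{-1}.\tag{1.1}$$

Two improvements suggest themselves. One could try to replace the factors by elements of $\Phi$, perhaps on larger domains or with additional variables, and so dispense with $\Phi^*$. One could also try to let the algorithm verify the hypothesis $\phi\in\Phi$. For probability potentials neither question arises, because $\Phi^*=\Phi$. We study both for belief functions, a standard example of a separative algebra that is not regular (Lauritzen & Jensen, 1997; Kohlas, 2016). Section 2 introduces this algebra.

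Section 3 shows that both improvements are possible when all separators have at most two configurations (Theorem 1). The number two is sharp. Some belief function on $n$ three-valued variables factors into quotients on consecutive pairs, but not into belief functions on proper subsets of the variables (Theorem 2).

Section 4 concerns the hypothesis $\phi\in\Phi$. It is coNP-complete for three-valued chains, even if all marginals to fewer than $n$ variables are belief functions (Theorem 3). We then show that stationary chains simulate arbitrary rational weighted automata (Theorem 4). For 12-valued variables it is therefore undecidable whether the hypothesis holds at all lengths.

Section 5 proves the main lower bound (Theorem 5). For one fixed stationary chain of 18-valued variables, every representation by belief functions on a binary join tree needs exponentially many focal sets in a node content or a message. Hidden variables are allowed, and so is an error factor of $2^{n/40}$ in the masses.

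It has long been known that division can produce negative masses (Shenoy, 1994). Studený (1993) observed that conditional independence need not give a factorization into two belief functions on the corresponding domains; see the account in Kłopotek (2017). Formulas like (1.1) underlie the compositional models of Jiroušek & Shenoy (2014), which are more general than directed graphical models (Jiroušek, Kratochvíl & Shenoy, 2023). To our knowledge, this literature does not bound the cost of avoiding negative masses when the tree and the variables may be changed.

The closest quantitative work concerns unrestricted matrix products. Kliesch, Gross & Eisert (2014) proved hardness and undecidability of positivity for matrix product operators. Our reductions follow their pattern. The additional difficulty is that a chain of belief functions has no hidden state in which to keep the matrices. Glasser et al. (2019) and Loconte et al. (2024) separate signed from nonnegative probabilistic models. The exponential separations of this type that we know let the dimension of the signed model grow with $n$. In Theorem 5 neither the dimension nor the entries depend on $n$.

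## 2 Belief Functions with Division

### 2.1 The Framework

All variables have finite nonempty frames, and $\Omega_s$ is the set of configurations of a domain $s$. For $A\subseteq\Omega_s$ and $B\subseteq\Omega_t$ we write $A\bowtie B$ for the natural join and $A^{\downarrow z}$ for the projection to $z\subseteq s$.

A *mass function* with domain $s$ is any real function $\phi$ on the nonempty subsets of $\Omega_s$. Its *focal sets* are the sets of nonzero mass. For nonempty $C$, combination and marginalization are given by

$$(\phi\otimes\psi)(C)=\sum_{A\bowtie B=C}\phi(A)\psi(B),\qquad \phi^{\downarrow z}(C)=\sum_{A^{\downarrow z}=C}\phi(A).\tag{2.1}$$

This is Dempster's rule without normalization. Positive constant factors will play no role. The operations extend those of relations linearly, with the empty relation treated as zero, so mass functions form a valuation algebra. The neutral element $1_s$ puts mass one on $\Omega_s$, and $\phi\otimes1_t$ is called a *vacuous extension* of $\phi$.

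The *commonality* $Q_\phi(C)=\sum_{A\supseteq C}\phi(A)$ determines $\phi$ by Möbius inversion. It satisfies (Shafer, 1976)

$$Q_{\phi\otimes\psi}(C)=Q_\phi(C^{\downarrow d(\phi)})\,Q_\psi(C^{\downarrow d(\psi)}).\tag{2.2}$$

**Definition 1** A mass function is *proper*, or a *belief function*, if it has no negative mass. We denote by $\Phi$ the set of belief functions $\phi$ with $\phi(\Omega_{d(\phi)})>0$.

**Lemma 1** *The algebra $\Phi$ is separative, and $\Phi^*$ consists of the mass functions whose commonality is everywhere positive.*

*Proof.* $\Phi$ is closed under (2.1), and its elements have positive commonalities. By (2.2), the elements with a given domain form a cancellative semigroup. So equality of domains is a congruence with the required properties, and all quotients have positive commonalities.

Conversely, Möbius inversion of $\log Q$ writes any positive $Q$ as $Q(C)=\prod_{A\supseteq C}w_A$ with $w_A>0$. This is the canonical decomposition of Smets (1995). The factor belonging to $A$ is the commonality of $1_s$ plus mass $w_A-1$ on $A$. That mass function lies in $\Phi$ if $w_A\ge1$, and its inverse does otherwise. ∎

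We call the elements of $\Phi^*$ *quotients*. A quotient lies in $\Phi$ exactly if it is proper. By the combination axiom, (2.1) agrees with the partial marginalization of SPK wherever the latter is defined.

### 2.2 Chains

Let $X_1,\dots,X_n$, $n\ge2$, have a common frame $\Omega$.

**Definition 2** A *chain* is a combination $\eta_1\otimes\dots\otimes\eta_{n-1}$ of quotients with $d(\eta_i)=\{X_i,X_{i+1}\}$. Let $\chi\in\Phi$ be defined on $\Omega\times\Omega$, with both marginals equal to $\pi$. Its *stationary chain* of length $n$ is

$$\chi_n=\bigotimes_{i=1}^{n-1}\chi(X_i,X_{i+1})\otimes\bigotimes_{i=2}^{n-1}\pi(X_i)^{-1}.$$

Thus $\chi_n$ is formula (1.1) with all pair marginals equal to $\chi$. On a fixed frame, the Shenoy-Shafer architecture processes any chain with tables of constant size.

The next lemma builds chains out of matrices. Its letters $P$, $S$, $T$ range over the nonempty subsets of $\Omega$.

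**Lemma 2** *Let $\alpha$ and $u^i_S$ be row vectors, and $\beta$ and $v^i_S$ column vectors, of a common dimension, for $1\le i\le n$. Put*

$$E^i_S=v^i_Su^i_S,\qquad A^i_P=\sum_{S\supseteq P}(-1)^{|S\setminus P|}E^i_S.$$

*Define a mass function by*

$$\phi(P_1\times\dots\times P_n)=\alpha A^1_{P_1}\cdots A^n_{P_n}\beta,\tag{2.3}$$

*with mass zero on all sets that are not Cartesian products. If $C$ has the projections $S_1,\dots,S_n$, then*

$$Q_\phi(C)=(\alpha v^1_{S_1})(u^1_{S_1}v^2_{S_2})\cdots(u^{n-1}_{S_{n-1}}v^n_{S_n})(u^n_{S_n}\beta).\tag{2.4}$$

*In particular, $\phi$ is a chain if all the numbers $\alpha v^1_S$, $u^i_Sv^{i+1}_T$ and $u^n_S\beta$ are positive.*

*Proof.* The product $P_1\times\dots\times P_n$ contains $C$ exactly if $P_i\supseteq S_i$ for all $i$. Möbius inversion gives $\sum_{P\supseteq S}A^i_P=E^i_S$, and (2.4) follows. The last assertion follows from (2.2) and Lemma 1. ∎

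## 3 Proper Factorizations

In this section we try to replace quotients by belief functions without introducing new variables.

### 3.1 Separators with Two Configurations

**Theorem 1** *Let a join tree carry a quotient $\eta_i$ on each label $\lambda(i)$, and let every separator have at most two configurations. Then $\phi=\bigotimes_i\eta_i$ is proper if and only if it is a combination of belief functions on the labels $\lambda(i)$. One inward pass decides this and finds the factors. For rational input, its time is polynomial in the total size of the commonality tables of the $\eta_i$.*

Factors on smaller domains are covered by vacuous extension. The messages of the pass come from the following lemma.

Let $z\subseteq s$ have two configurations, named $0$ and $1$. Call $A\subseteq\Omega_s$ *full* if $A^{\downarrow z}=\{0,1\}$, and say that $A$ *lies over* $x$ if $A^{\downarrow z}=\{x\}$. For a quotient $\eta$ on $s$ and a set $A$ over $x$, put

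$$\eta^+(A)=\sum_{A'\bowtie\{x\}=A}\eta(A'),\qquad \eta^-(A)=\eta^+(A)-\eta(A).$$

So $\eta^-(A)$ is the contribution of the full sets $A'$. The largest set $A$ over $x$ has $\eta^+(A)=Q_\eta(A)>0$. We may therefore define

$$c_x=\max\{\eta^-(A)/\eta^+(A):\ A\text{ lies over }x,\ \eta^+(A)>0\}.$$

Let $\sigma_\eta$ be the mass function on $z$ with commonalities $c_0$, $c_1$, $1$ at $\{0\}$, $\{1\}$, $\{0,1\}$. If $z$ has only one configuration, let $\sigma_\eta=1_z$.

**Lemma 3** *Let $\eta,\zeta$ be quotients with $d(\eta)\cap d(\zeta)=z$ and $|\Omega_z|\le2$. If $\eta\otimes\zeta$ is proper, then $\sigma_\eta$ is a quotient, and both $\eta\otimes\sigma_\eta$ and $\zeta\otimes\sigma_\eta^{-1}$ are proper.*

*Proof.* If $A$ and $B$ both project onto $\Omega_z$, then $(\eta\otimes\zeta)(A\bowtie B)=\eta(A)\zeta(B)$. A quotient has positive mass on its whole frame. Hence $\eta$ and $\zeta$ are nonnegative on all sets that project onto $\Omega_z$. This settles the case $|\Omega_z|=1$.

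Let $|\Omega_z|=2$. We have just seen that $\eta^-$ and $\zeta^-$ are nonnegative. They are positive on the largest sets over $x$, because the whole frames contribute there. So $c_x>0$.

Let $A$ and $B$ lie over $x$. We have $A'\bowtie B'=A\bowtie B$ exactly if the parts of $A'$ and $B'$ over $x$ are $A$ and $B$, and $A'$, $B'$ are not both full. Therefore

$$\eta^+(A)\zeta^+(B)-\eta^-(A)\zeta^-(B)=(\eta\otimes\zeta)(A\bowtie B)\ge0.\tag{3.1}$$

Take for $B$ the largest set over $x$. Then (3.1) shows that $\eta^+(A)\ge0$, and that $\eta^+(A)=0$ forces $\eta^-(A)=0$. Next take for $A$ a set attaining $c_x$. Together these give, for all $A$ and $B$ over $x$,

$$c_x\eta^+(A)-\eta^-(A)\ge0,\qquad c_x^{-1}\zeta^+(B)-\zeta^-(B)\ge0.$$

Now $\sigma_\eta^{\pm1}$ has mass $1$ on $\Omega_z$ and mass $c_x^{\pm1}-1$ on $\{x\}$. So the two left-hand sides are $(\eta\otimes\sigma_\eta)(A)$ and $(\zeta\otimes\sigma_\eta^{-1})(B)$. The masses of full sets are unchanged. ∎

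*Proof of Theorem 1.* Process the nodes in the order of the collect algorithm. A node with current content $\eta$ computes $\sigma_\eta$ on the separator towards the root. It rejects unless $\sigma_\eta$ is a quotient and $\eta\otimes\sigma_\eta$ is proper. Otherwise it keeps $\eta\otimes\sigma_\eta$, and the next node combines its own content with $\sigma_\eta^{-1}$. Finally the root rejects unless its content is proper.

The combination of all contents never changes. If nobody rejects, we have the desired factorization, and $\phi$ is proper. Conversely, let $\phi$ be proper. By induction and Lemma 3, the combination of the unprocessed nodes stays proper, so nobody rejects.

The number of arithmetic operations is polynomial, and it remains to bound the numbers $c_x$. Fix a set $A$ attaining $c_x$ and a configuration $a\in A$. The values $\eta^\pm(A)$ are integer combinations of commonalities of supersets of $A$. On these supersets, the $j$-th incoming message has commonality $1$ or $1/c^{(j)}$, where $c^{(j)}$ is the one parameter of that message selected by $a$. Clear denominators in $\eta^-(A)/\eta^+(A)$. The bit length of $c_x$, taken as the maximum over numerator and denominator, is then at most the sum of those of the $c^{(j)}$ plus a polynomial in the size of the local table. Summing over the tree gives a polynomial bound. ∎

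### 3.2 Separators with Three Configurations

One more configuration changes the picture completely.

**Theorem 2** *For every $n\ge2$ there is a proper chain $\phi$ on $n$ three-valued variables with the following property. Whenever $\phi=\psi_1\otimes\dots\otimes\psi_m$ with proper factors, the domain of some factor contains all $n$ variables.*

*Proof.* Let $\Omega=\{0,1,2\}$. Number the assignments $X_i=1$ and $X_i=2$ by $2i-1$ and $2i$. For $Z\subseteq\{1,\dots,2n\}$, let $C_Z$ be the set of configurations that use no assignment from $Z$. These sets are distinct and nonempty, and $C_Z\cap C_{Z'}=C_{Z\cup Z'}$.

Define $p_0=p_1=1$, $p_2=0$ and $p_k=p_{k-1}+p_{k-3}$ for $k\ge3$. A *run* of $Z$ is a maximal interval of consecutive numbers in $Z$. Let $\phi(C_Z)$ be the product of $p_{|R|}$ over the runs $R$ of $Z$, and give all other sets mass zero. Then $\phi\in\Phi$.

We show that $\phi$ is a chain. Let $q_k$ be the sum of $\phi(C_Z)$ over the subsets $Z$ of an interval of length $k$. Splitting at the first element not in $Z$ gives $q_k=p_k+\sum_{j<k}p_jq_{k-1-j}$. With $P(z)=\sum p_kz^k=(1-z^2)/(1-z-z^3)$ we obtain

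$$\sum_k q_kz^k=\frac{P(z)}{1-zP(z)}=\frac{1-z^2}{1-2z}.$$

So $q_1=2$, and $q_k=3\cdot2^{k-2}$ for $k\ge2$. For a nonempty set $C$, let $T$ be the set of assignments that no configuration in $C$ uses. Then $C\subseteq C_Z$ exactly if $Z\subseteq T$. Hence

$$Q_\phi(C)=\prod_{R\text{ run of }T}q_{|R|}=2^{t_1}\left(\tfrac34\right)^{t_2}\left(\tfrac43\right)^{t_3},$$

where $t_j$ counts the intervals of length $j$ contained in $T$. Three consecutive assignments involve only two consecutive variables. Thus $\phi$ is a chain.

Now take a proper factorization and extend its factors vacuously to all variables. Every factor has positive mass on the whole frame, because $\phi$ does. So every focal set of a factor is focal for $\phi$. The same holds for every nonempty intersection of focal sets of two different factors.

Each $C_{\{g\}}$ is focal for $\phi$, and so is an intersection of focal sets of the factors. The only larger focal set of $\phi$ is the whole frame. Therefore $C_{\{g\}}$ is itself focal for some factor $\psi_{j(g)}$. The nonempty set $C_{\{g\}}\cap C_{\{g+1\}}$ has mass $p_2=0$, which forces $j(g)=j(g+1)$. One factor thus has all the $C_{\{g\}}$ as focal sets, and its original domain contains every variable. ∎

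## 4 Recognizing Belief Functions

We turn to the hypothesis $\phi\in\Phi$. Throughout this section $e_j$ is the $j$-th unit column vector, $f_j$ is its transpose, and $J=e_1f_1$. Both constructions hide signed matrices in small perturbations of $J$, an idea that goes back to Turakainen (1969) for probabilistic automata. Here the perturbations must also keep every $E_S$ of rank one.

### 4.1 Three-Valued Chains

**Theorem 3** *Deciding whether a chain of three-valued variables with rational tables is proper is coNP-complete. It remains coNP-hard for chains given in the form (1.1) whose marginals to all proper subsets of the variables belong to $\Phi$.*

*Proof.* We begin with membership. For nonempty $C_1,\dots,C_{n-1}\subseteq\Omega^2$, consider the sum of $\prod_i\eta_i(R_i)$ over all tuples $(R_i)$ whose join has the projection $C_i$ on $\{X_i,X_{i+1}\}$ for every $i$. Such a join equals $C_1\bowtie\dots\bowtie C_{n-1}$. So the nonzero sums are exactly the nonzero masses of the chain, and $(C_i)$ can serve as a witness of a negative mass.

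To evaluate the sum, let $U_i\subseteq\Omega$ be the set of values of $X_i$ that extend through $R_1,\dots,R_{i-1}$. Let $V_i$ be the set of those that extend through $R_i,\dots,R_{n-1}$. Then $U_1=V_n=\Omega$, the pair $(U_i,R_i)$ determines $U_{i+1}$, and $(R_i,V_{i+1})$ determines $V_i$. The condition on the join is $R_i\cap(U_i\times V_{i+1})=C_i$. The sum is therefore computed by a product of matrices of fixed size, indexed by the pairs $(U_i,V_i)$.

For hardness, take an instance $a_1,\dots,a_n,\tau$ of the NP-complete subset sum problem (Karp, 1972), with $n\ge3$. Put

$$B(a)=\begin{pmatrix}1&a&a^2\\0&1&2a\\0&0&1\end{pmatrix},\qquad\alpha=(1,-\tau,\tau^2-2),\qquad\beta=e_1+e_3.$$

Then $B(a)B(a')=B(a+a')$, and

$$\alpha B(a)\beta=(a-\tau)^2-1,\qquad \alpha B(a)e_1=f_1B(a)e_1=1,\qquad f_1B(a)\beta=1+a^2.\tag{4.1}$$

Let $\Omega=\{0,1,2\}$ and $0<\varepsilon<1$. Fix a position $i$. For $x\in\{0,1\}$, let $r_x$ and $r'_x$ be the first two rows of $B(a_ix)$, and put $g_x=f_1+6\varepsilon^2r_x$. We apply Lemma 2 to

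$$\begin{aligned}
E_\Omega&=(e_1+2\varepsilon e_3)(f_1+6\varepsilon f_3),& E_{\{0,1\}}&=2(e_1+\varepsilon e_3)(f_1+3\varepsilon f_3),\\
E_{\{x,2\}}&=2(e_1+3\varepsilon e_2)(g_x-3\varepsilon r'_x),& E_{\{x\}}&=3(e_1+2\varepsilon e_2)(g_x-2\varepsilon r'_x),
\end{aligned}$$

and $E_{\{2\}}=4e_1f_1$. Multiplying out gives

$$E_{\{x\}}-E_{\{x,2\}}=J+6\varepsilon^2(e_1r_x+e_2r'_x),\qquad E_{\{0,1\}}-E_\Omega=J-6\varepsilon^2e_3f_3.$$

The difference of these two matrices is $A^i_{\{x\}}=6\varepsilon^2B(a_ix)$.

Let $W\ge1$ bound the absolute values of all entries of $\alpha$ and the $B(a_i)$. Each of the other five matrices $A^i_P$ equals $J+O(\varepsilon W)$, with an absolute constant. So does $\frac15\sum_PA^i_P$. Call these six matrices *resetting*.

Consider a product $\alpha G_1\cdots G_n\beta$ in which each $G_i$ is $B(0)$, $B(a_i)$ or resetting, and at least one is resetting. If we replace the resetting matrices by $J$, the value becomes at least $1$, by (4.1). Making the replacements one at a time shows that the total change is at most $\varepsilon(KW)^{n+1}$, for an absolute constant $K$. Likewise, each number that Lemma 2 requires to be positive is within $O(\varepsilon W)$ of a positive integer. We can thus choose a rational $\varepsilon$ of polynomial bit length that makes all these products and numbers positive.

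The resulting $\phi$ is a chain. Every Cartesian product has positive mass, except possibly the singletons $\{x\}$ with $x\in\{0,1\}^n$. For these,

$$\phi(\{x\})=(6\varepsilon^2)^n\Big(\big(\textstyle\sum_ia_ix_i-\tau\big)^2-1\Big).$$

So $\phi$ is proper exactly if the instance has no solution.

Eliminating $X_i$ replaces its matrix in (2.3) by $\sum_PA^i_P$, a positive multiple of a resetting matrix. Hence all marginals to fewer than $n$ variables lie in $\Phi$. Those on pairs are computable in polynomial time from (2.3).

Finally, let $\mu_i$ and $\nu_i$ be the marginals to $X_i$ of the combinations of the factors to its left and to its right, with $\mu_1$ and $\nu_n$ neutral. The combination axiom gives $\phi^{\downarrow\{X_i,X_{i+1}\}}=\mu_i\otimes\eta_i\otimes\nu_{i+1}$ and $\phi^{\downarrow\{X_i\}}=\mu_i\otimes\nu_i$. This yields (1.1). ∎

### 4.2 Stationary Chains

A *weighted automaton* of dimension $d$ over a finite alphabet $\Gamma$ consists of a rational row vector $\alpha$, a rational column vector $\beta$, and rational $d\times d$ matrices $M_x$ for $x\in\Gamma$. It computes $h(w)=\alpha M_w\beta$, where $M_w$ is the product of the matrices along the word $w$.

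**Theorem 4** *Let a weighted automaton of dimension $d$ compute $h$, with $h\ge0$ on the empty word, and let $\binom{2p}{p}\ge2d+4$. One can compute a frame $\Omega\supseteq\Gamma\cup\{\#\}$ of size $|\Gamma|+2+2p$ and a rational $\chi\in\Phi$ on $\Omega\times\Omega$ with equal marginals such that:*

1. *For $w\in\Gamma^{n-2}$, the singleton $\{\#w\#\}$ has mass $c_nh(w)$ under $\chi_n$, where $c_n>0$ does not depend on $w$.*
2. *All $\chi_n$ are proper if and only if $h(w)\ge0$ for all words $w$.*

*Proof.* We use the $\ell_1$-norm for rows and the largest norm of a row for matrices, so that $\|\xi M\|\le\|\xi\|\,\|M\|$. We may assume that $\|\alpha\|\le1$, that $\|M_x\|\le1$, and that the entries of $\beta$ lie in $[-1,1]$. Indeed, the necessary scaling multiplies $h(w)$ by a positive number that depends only on the length of $w$. In dimension $d+2$ put

$$B_x=\operatorname{diag}(1,1,M_x)\ \ (x\in\Gamma),\qquad B_\#=\begin{pmatrix}1\\-1\\\beta\end{pmatrix}(1,1,\alpha).$$

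Let $\Sigma=\Gamma\cup\{\#\}$. For a new letter $*$ put $B_*=-\sum_{x\in\Sigma}B_x$.

*The matrices.* Let $\Omega=\Sigma\cup\{*\}\cup H$, where $H$ consists of $2p$ new elements. Choose distinct $p$-element subsets $H_j^+,H_j^-$ of $H$ for $1\le j\le d+2$. Let $b(P)=0$ if $P=\{x\}$ with $x\in\Sigma$, and $b(P)=1$ for every other nonempty $P\subseteq\Omega$. Put $q(S)=\sum_{P\supseteq S}b(P)>0$. For $S=\{x\}\cup H_j^\pm$ with $x\in\Sigma\cup\{*\}$, define

$$E_S=q(S)\,(e_1\pm\varepsilon e_j)\big(f_1\pm(-1)^p\varepsilon f_jB_x\big).$$

For all other $S$ let $E_S=q(S)e_1f_1$. The matrices $A_P$ of Lemma 2 tend to $b(P)J$ as $\varepsilon\to0$.

All the perturbed sets $S$ have $p+1$ elements and the same value $q(S)=q_0$. The terms linear in $\varepsilon$ cancel between $H_j^+$ and $H_j^-$, and $\sum_je_jf_jB_x=B_x$. With $\delta=2q_0\varepsilon^2$ we therefore have exactly

$$A_{\{x\}}=\delta B_x\qquad(x\in\Sigma).\tag{4.2}$$

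With $\rho=\sum_Pb(P)>0$, the same computation gives

$$\sum_PA_P=\sum_S(-1)^{|S|-1}E_S=\rho J+\delta\sum_{x\in\Sigma\cup\{*\}}B_x=\rho J.\tag{4.3}$$

Use these matrices at every position of Lemma 2, with the boundary vectors $f_1$ and $e_1$. Choose a rational $\varepsilon>0$ so small that its positivity condition holds and that $\|A_P-J\|\le\frac13$ whenever $b(P)=1$. Let $\phi_n$ be the mass function (2.3) on $n$ variables, and put $\chi=\phi_2$.

By (4.3), both marginals of $\chi$ equal $\rho\phi_1$. By (2.4),

$$Q_{\phi_n}(C)=\prod_{i=1}^{n-1}Q_{\phi_2}(S_i\times S_{i+1})\Big/\prod_{i=2}^{n-1}Q_{\phi_1}(S_i).$$

Hence $\chi_n=\rho^{2-n}\phi_n$. By (4.2), $\phi_n(\{\#w\#\})=\delta^nh(w)$. This proves part 1 and the "only if" direction of part 2.

*Nonnegativity.* Assume $h\ge0$, and consider the sets of rows

$$K_1=\{(a,a',\xi):|a'|+\|\xi\|\le a\},\qquad K_2=\{a\,(1,1,\alpha M_w):a\ge0,\ w\in\Gamma^*\}.$$

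We claim that every $A_P$ maps $K_1\cup K_2$ into itself. There are three cases.

- For $x\in\Gamma$, the matrix $B_x$ preserves both sets.
- The matrix $B_\#$ maps $(a,a',\xi)$ to $(a-a'+\xi\beta)(1,1,\alpha)$. The multiplier is nonnegative on $K_1$, and it equals $a\,h(w)\ge0$ on $K_2$.
- Let $b(P)=1$. A row in $K_1\cup K_2$ with first entry $a$ has norm at most $3a$. So $A_P$ maps it to within distance $a$ of $af_1$, and every such row lies in $K_1$.

Since $f_1\in K_1$, and all rows in $K_1\cup K_2$ have a nonnegative first entry, every mass $f_1A_{P_1}\cdots A_{P_n}e_1$ is nonnegative.

For $n=2$ this argument uses $h\ge0$ only on the empty word. So $\chi\in\Phi$ in every case. ∎

**Corollary 1** *Let $|\Omega|=12$. It is undecidable whether all stationary chains of a given rational $\chi\in\Phi$ on $\Omega\times\Omega$ with equal marginals are proper.*

*Proof.* Suppose we are given four rational stochastic $7\times7$ matrices, a rational probability vector $\alpha$ and a unit vector $f$. It is undecidable whether $\alpha M_wf>1/7$ for some word $w$ (Rote, 2024, Theorem 1(a)). Let $\beta$ be the constant vector $1/7$ minus $f$, so that $h(w)=1/7-\alpha M_wf$. Test the empty word directly, and then apply Theorem 4 with $|\Gamma|=4$, $d=7$ and $p=3$. ∎

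## 5 Hidden Variables

Theorem 2 leaves open whether a chain might be the marginal of a small proper model with additional variables. We now exclude this on a larger, but fixed, frame. As in SPK, a join tree is *binary* if no node has more than three neighbors.

**Theorem 5** *There are a frame $\Omega$ with 18 elements and a rational $\chi\in\Phi$ on $\Omega\times\Omega$ with equal marginals such that all $\chi_n$ are proper and the following holds for all sufficiently large $n$. Let $\psi_1,\dots,\psi_m$ be belief functions on any variables with finite frames, with*

$$(\psi_1\otimes\dots\otimes\psi_m)^{\downarrow\{X_1,\dots,X_n\}}=\chi_n,\tag{5.1}$$

*and assign them to the nodes of a covering join tree. Then:*

1. *Some label has at least $n/75$ configurations.*
2. *If the tree is binary, some initial node content or some Shenoy-Shafer message has at least $2^{n/150}$ focal sets.*

*Both conclusions persist if the left-hand side $\phi'$ of (5.1) only satisfies $\chi_n(C)\le\phi'(C)\le2^{n/40}\chi_n(C)$ for all singletons $C$.*

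The exponential order in part 2 is best possible for this example, since $\chi_n$ itself will have fewer than $2^{18n}$ focal sets.

The proof rests on two lemmas. The *nonnegative rank* $\operatorname{rk}_+M$ of a matrix is the least number of nonnegative rank-one matrices with sum $M$. The first lemma turns a proper model into such a sum.

**Lemma 4** *Let belief functions be assigned to a covering join tree, and let $\phi'$ be the marginal of their combination to a domain $s$. Let $s_0\subseteq s$ with $|s_0|\ge2$. There are a node $i$ and a partition $s=s_1\cup s_2$, each part containing at least a third of $s_0$, such that the matrix*

$$M(a,b)=\phi'(\{(a,b)\}),\qquad a\in\Omega_{s_1},\ b\in\Omega_{s_2},$$

*has $\operatorname{rk}_+M\le4^{|\Omega_{\lambda(i)}|}$. If the tree is binary and all initial contents and messages have at most $F$ focal sets, then also $\operatorname{rk}_+M\le F^4$.*

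*Proof.* Place each variable of $s_0$ at a node whose label contains it. Choose a node $i$ such that no branch at $i$ holds more than half of these variables, and put $z=\lambda(i)$. By the running intersection property, a variable outside $z$ occurs in only one branch.

Divide $s$ into groups. Each variable of $s\cap z$ forms its own group, and each branch contributes the group of its variables in $s\setminus z$. No group contains more than half of $s_0$. If some group contains at least a third of $s_0$, let it be $s_1$. Otherwise collect groups until their union $s_1$ first contains at least a third. In both cases $s_2=s\setminus s_1$ contains at least a third as well.

Let $\eta$ combine $1_z$ with the contents of the branches chosen for $s_1$. Let $\zeta$ combine $1_z$ with all remaining contents. Then $d(\eta)\cap d(\zeta)=z$, $s_1\subseteq d(\eta)$, $s_2\subseteq d(\zeta)$, and $\phi'=(\eta\otimes\zeta)^{\downarrow s}$.

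Take focal sets $A$ of $\eta$ and $B$ of $\zeta$, with projections $S$ and $T$ on $z$. The projections of $A\bowtie B$ to $d(\eta)$ and $d(\zeta)$ are $A\bowtie T$ and $B\bowtie S$. A subset of $\Omega_s$ equals $\{(a,b)\}$ exactly if its projections to $s_1$ and $s_2$ are $\{a\}$ and $\{b\}$. Hence

$$M(a,b)=\sum_{S,T}\Bigg(\sum_{\substack{A^{\downarrow z}=S\\(A\bowtie T)^{\downarrow s_1}=\{a\}}}\eta(A)\Bigg)\Bigg(\sum_{\substack{B^{\downarrow z}=T\\(B\bowtie S)^{\downarrow s_2}=\{b\}}}\zeta(B)\Bigg).$$

This is a sum of nonnegative matrices of rank at most one, indexed by the pairs of focal sets of $\eta^{\downarrow z}$ and $\zeta^{\downarrow z}$. There are at most $4^{|\Omega_z|}$ such pairs.

The message from a branch to $i$ is the marginal of that branch's combination to its variables in $z$. By the combination axiom, $\eta^{\downarrow z}$ and $\zeta^{\downarrow z}$ are therefore vacuous extensions of combinations of the incoming messages and the content of $i$, each used once. On a binary tree there are at most four of these, which gives at most $F^4$ pairs. ∎

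The second lemma provides a matrix of rank at most six with large nonnegative rank. Fiorini, Rothvoß & Tiwary (2012) obtain matrices of rank three with large nonnegative rank by genericity and counting arguments. We need entries that a fixed automaton can compute, so we use point-line incidences over the integers.

The idea that rectangles can hardly detect a small shift of these incidences underlies the discrepancy bound of Hatami, Hosseini & Lovett (2020). We combine it with a variant of the rectangle covering argument of Yannakakis (1991). We also use the large sieve inequality (Montgomery & Vaughan, 1973): if the real numbers $\theta_x$ are pairwise at least $\delta$ apart modulo 1, then the matrix $(\exp(2\pi\mathrm i\,\theta_xy))$ with columns $0\le y<N$ has spectral norm at most $\sqrt{N+1/\delta}$.

**Lemma 5** *Let $r\ge1$ be an integer, $k=2^r$ and $N=k^4$. Index rows by integer pairs $(x,u)$ with $0\le x<N$, $0\le u<N^2$, and columns by integer pairs $(y,v)$ with $0\le y<N$, $0\le v<4N^2$. Put $\Delta=v-xy-u$. If $\Delta^2\le M\le k\Delta^2$ entrywise, then*

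$$\operatorname{rk}_+M\ge\frac{k}{10\sqrt{2r+2}}.$$

*Proof.* Put $\ell=k^5$ and $L=k^6$. Call an entry *near* if $0\le\Delta<\ell$, and *far* if $L\le\Delta<L+\ell$. Every triple $(x,u,y)$ has $\ell$ admissible values of $v$ that give a far entry. So there are $N^4\ell=N^3k^9$ far entries.

*Step 1. A rectangle $U\times V$ without near entries has at most $5k^8\sqrt{|U||V|}$ far entries.*

Let $g:\mathbb Z\to\mathbb R$ be the indicator of $[L,L+\ell)$ minus that of $[0,\ell)$. The number to be bounded is $\sum_{U\times V}g(\Delta)$. Write $\hat g(\theta)=\sum_jg(j)\exp(-2\pi\mathrm i\,j\theta)$. Let $a_x$ and $b_y$ be the indicators of $\{u:(x,u)\in U\}$ and $\{v:(y,v)\in V\}$. Fourier inversion gives

$$\sum_{U\times V}g(\Delta)=\int_{-1/2}^{1/2}\hat g(\theta)\sum_{x,y}\hat a_x(\theta)\,\overline{\hat b_y(\theta)}\,\exp(-2\pi\mathrm i\,\theta xy)\,d\theta.$$

Let $G_\theta$ be the $N\times N$ matrix $(\exp(-2\pi\mathrm i\,\theta xy))$, and $\|G_\theta\|_2$ its spectral norm. By Cauchy-Schwarz and Parseval, the integral is at most

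$$\sup_\theta\,|\hat g(\theta)|\,\|G_\theta\|_2\cdot\sqrt{|U||V|}.$$

We have $\hat g(0)=0$. For $0<|\theta|\le\frac12$, summing the geometric series gives

$$|\hat g(\theta)|\le\min(2,\,2\pi L|\theta|)\cdot\min\Big(\ell,\,\frac1{2|\theta|}\Big).$$

If $|\theta|\ge1/(2N)$, then $|\hat g(\theta)|\le2N$ and $\|G_\theta\|_2\le N$. The product is at most $2k^8$.

If $0<|\theta|<1/(2N)$, the numbers $\theta x$ are at least $|\theta|$ apart modulo 1. The large sieve gives $\|G_\theta\|_2^2\le N+1/|\theta|\le3/(2|\theta|)$. Bounding the first minimum by the geometric mean gives $|\hat g(\theta)|\le\ell\sqrt{4\pi L|\theta|}$. The product is at most $\ell\sqrt{6\pi L}<5k^8$. This completes Step 1.

*Step 2. A nonnegative factorization covers the far entries by such rectangles.*

Let $M=\sum_{i=1}^R\xi_i\omega_i^{\mathsf T}$ with nonnegative vectors $\xi_i$ and $\omega_i$. We may assume $R\le k/2$, since otherwise the bound holds. For $j\in\mathbb Z$ put

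$$U_{ij}=\{\text{rows with }2^j\le\xi_i<2^{j+1}\},\qquad V_{ij}=\Big\{\text{columns with }\frac{L^2}{2R}<2^j\omega_i\le4kL^2\Big\}.$$

A far entry of $M$ lies between $L^2$ and $4kL^2$, and one of its $R$ summands is at least $L^2/R$. So it belongs to some $U_{ij}\times V_{ij}$. On such a rectangle $M>L^2/(2R)\ge k^{11}$, whereas near entries are at most $k\ell^2=k^{11}$. Thus Step 1 applies to each rectangle.

For fixed $i$, the sets $U_{ij}$ are disjoint. A column belongs to at most $2r+2$ of the sets $V_{ij}$, because $8kR\le2^{2r+2}$. There are $N^3$ rows and $4N^3$ columns, so Cauchy-Schwarz gives

$$N^3k^9\le5k^8\sum_{i=1}^R\sum_j\sqrt{|U_{ij}||V_{ij}|}\le5k^8R\sqrt{N^3\cdot(2r+2)\,4N^3}.$$

This is the asserted bound. ∎

It remains to make this matrix appear across whichever partition Lemma 4 produces. We let each letter name the number to which its bit belongs. Routing inputs in order to handle all partitions is a familiar device from communication complexity (Lam & Ruzzo, 1992).

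*Proof of Theorem 5.* Take four integer registers $x,u,y,v$, initially zero. The alphabet $\Gamma$ has eight letters, each consisting of a register and a bit. A letter doubles its register and then adds its bit. Let

$$h(w)=(v-xy-u)^2,$$

evaluated after reading $w$. Each letter acts linearly on the vector $(1,x,y,xy,u,v)$, and hence on the 21 products of two of its coordinates. The function $h$ is linear in these products. So a weighted automaton of dimension 21 computes it.

Since $\binom84=70\ge46$, Theorem 4 applies with $p=4$. It gives $\chi$ on a frame of size $8+2+8=18$. All $\chi_n$ are proper because $h\ge0$. Their focal sets are Cartesian products, so there are fewer than $2^{18n}$ of them.

Let $\phi'$ satisfy the approximate form of the hypothesis. Apply Lemma 4 with $s=\{X_1,\dots,X_n\}$ and $s_0=\{X_2,\dots,X_{n-1}\}$. Put $r=\lfloor(n-8)/36\rfloor$. Each of $s_1$ and $s_2$ contains at least $(n-2)/3\ge12r+2$ variables of $s_0$.

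Set $X_1=X_n=\#$. On the positions in $s_1\cap s_0$, write any $x<2^{4r}$ and $u<2^{8r}$ in binary, using the letters of these two registers and padding with leading zeros. On the positions in $s_2\cap s_0$, write any $y<2^{4r}$ and $v<2^{8r+2}$ in the same way. The two parts use different registers, so the interleaving of their positions does not matter.

By part 1 of Theorem 4, the resulting submatrix of $M/c_n$ lies entrywise between $\Delta^2$ and $2^{n/40}\Delta^2$. For large $n$ we have $n/40\le r$, and Lemma 5 gives

$$\operatorname{rk}_+M\ge\frac{2^r}{10\sqrt{2r+2}}\ge2^{2n/75}.$$

The last inequality holds for large $n$ because $1/36>2/75$. The two bounds of Lemma 4 now yield $|\Omega_{\lambda(i)}|\ge n/75$ and, on a binary tree, $F\ge2^{n/150}$. ∎

## 6 Conclusion

For belief functions, the use of factors from $\Phi^*$ in SPK is a real gain in generality. Quotients can be removed from a join tree whose separators have at most two configurations. With three configurations, removing them without new variables can destroy the factorization entirely. On a fixed frame of 18 elements, it can cost exponentially many focal sets on every binary join tree, whatever hidden variables are added. The accompanying hypothesis $\phi\in\Phi$ passes from polynomial time to coNP-completeness at the same step from two configurations to three.

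The negative masses in Theorem 3 are exponentially small, and the tolerance in Theorem 5 is multiplicative. Neither theorem addresses approximation with additive error. We have not minimized the frame sizes 12 and 18, and we do not know whether the exponential bound already holds for three-valued chains.
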